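# Quadratic Networks Below Width $\sqrt{2n}$: Every Pattern of Good and Bad Widths Occurs

Claude

*Autonomous unpublished manuscript*

## Abstract

Du and Lee showed that a shallow quadratic network trained on $n$ points has a benign landscape at every width $k\ge\sqrt{2n}$, after an arbitrarily small random perturbation of the loss. We show that below this bound the dependence on the width is arbitrary. For infinitely many $n$ and **every** set $S$ of widths up to $\sqrt{2n}-7$, we construct a data set that has spurious local minima at the widths in $S$ and is benign at all other widths. The labels come from a single neuron without noise, and the pattern survives both weight decay and the perturbation. Gradient flow from a random start can be made to follow the same pattern. We also show that it is NP-hard to distinguish data sets that are benign at every width from those with spurious local minima at every width between $n^{\gamma}$ and $\sqrt{2n}-n^{\gamma}$.

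## 1 Introduction

A common explanation for the success of local search is that adding hidden nodes removes bad local minima. Du and Lee (2018) made this precise for the network
$$f(x,W)=\sum_{j=1}^k\langle w_j,x\rangle^2=x^\top W^\top Wx,\qquad W\in\mathbb R^{k\times d}.$$
With the square loss, their objective is
$$L_C(W)=\frac1n\sum_{i=1}^n\big(f(x_i,W)-y_i\big)^2+\frac\lambda2\|W\|_F^2+\langle C,W^\top W\rangle. \tag{1}$$
Call a width *benign* if every second-order critical point of (1) is a global minimum. Du and Lee proved that every width $k\ge d$ is benign. They also proved that if $C$ is a small random positive semidefinite matrix with a density, then almost surely every width with $k(k+1)/2>n$ is benign.

The second bound ignores the data, and there are two natural ways one might hope to improve it.

- **Thresholds.** Each data set might have its own threshold, so that once the network can represent the optimum and the landscape is benign, more nodes do no harm.
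- **Certificates.** An efficient test on the data might recognize the easy instances and certify a smaller bound for them.

We show that both hopes fail over essentially the whole range below $\sqrt{2n}$, even when one hidden node fits the data exactly.

### 1.1 Main Contributions

**The set of bad widths is arbitrary.** Let $d$ be a power of $4$ and $n=d^2/2+6d$. Every subset of $\{1,\dots,d-1\}$ is the set of non-benign widths of some data set of size $n$ (Theorem 3.1). Du and Lee's theorem applies from width $d+6$ on, so only six widths separate the two results. For example, there is a data set with spurious local minima exactly at the prime widths below $d$. After the input coordinates are rescaled, randomly initialized gradient flow fails with high probability at exactly the prescribed widths (Theorem 3.2).

**Better bounds are hard to certify.** It is NP-hard to tell whether all widths are benign or all but a vanishing fraction of the widths below $\sqrt{2n}$ have spurious local minima (Theorem 4.1). Thus, unless P = NP, no efficient test can improve the constant $\sqrt2$ on all data sets that are benign at every width.

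Both results come from one construction. We start from a data set whose bad critical points are degenerate at all widths simultaneously. Then $O(d)$ additional points decide, for each subset of coordinates, whether a local minimum forms there. In summary:

> *Above $\sqrt{2n}$ every width is good. Below it, any set of widths can be the bad set, and it is hard to tell which.*

### 1.2 Organization

Section 2 collects definitions and standard facts. Section 3 states the results on patterns of widths, and Section 4 states the hardness result. Section 5 contains the construction and the proofs. Section 6 lists open questions.

### 1.3 Related Works

The width $\sqrt{2n}$ comes from low-rank factorization of semidefinite programs (Boumal et al., 2016; Bhojanapalli et al., 2018). For such programs, Waldspurger and Waters (2020) showed that it is essentially tight. Given one smaller rank, they construct a positive-measure set of costs with spurious local minima at that rank. O'Carroll et al. (2022) showed that non-generic costs can be bad at much larger ranks. These works treat one rank at a time.

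The closest work is McRae and Zhang (2026), which expands an example of Zhang (2021). They show that over-parametrization can hurt in matrix sensing. Their example has a spurious local minimum at a chosen rank $r$ and is benign from the true rank up to $r/3$. It uses general linear measurements, whereas a network provides only measurements $xx^\top$. For positive semidefinite measurements, McRae (2025) proves guarantees that improve with the width. Our result determines the landscape at every width, realizes every pattern, and uses only measurements $xx^\top$. Its sample size is optimal up to a factor $1+O(1/d)$.

Hardness results about local minima of general polynomial problems go back to Murty and Kabadi (1987); see also Ahmadi and Zhang (2022). In our instances the global minimum is easy to find, and the hard task is to decide which widths are benign.

We borrow two ideas. Kerdock bases reproduce Gaussian fourth moments with few points (Calderbank et al., 1997). Kurtosis governs the stability of critical points of constant-modulus objectives (Shalvi and Weinstein, 1990).

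## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm. A *second-order critical point* has zero gradient and positive semidefinite Hessian. A local minimum is *spurious* if it is not global. A data set is *labeled by a single neuron* if $y_i=\langle w^*,x_i\rangle^2$ for some $w^*$.

Throughout, $d\ge4$ is a power of $4$, and
$$n=\frac{d^2}2+6d,\qquad \lambda_0=\frac{4(d-1)}{d+12}.$$
Note that $d<\sqrt{2n}<d+6$. Coordinates are numbered $0,\dots,d-1$, and $\mathcal I=\{1,\dots,d-1\}$.

Let $\varphi$ be a quadratic polynomial on symmetric matrices whose quadratic part $q$ is positive definite. Put $F(W)=\varphi(W^\top W)$, $M=W^\top W$ and $Z=\nabla\varphi(M)$. Expanding $F(W+sV)$ shows that $W$ is second-order critical exactly when
$$WZ=0,\qquad \langle Z,V^\top V\rangle+q(W^\top V+V^\top W)\ge0\quad\text{for all }V. \tag{2}$$
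The first lemma is the argument behind Theorem 3.1 of Du and Lee.

**Lemma 2.1.** *If $WZ=0$ and $Z\succeq0$, then $M$ minimizes $\varphi$ over the positive semidefinite cone. If $W$ has at least as many rows as columns, every second-order critical point has $Z\succeq0$.*

*Proof.* For $M'\succeq0$, convexity gives $\varphi(M')\ge\varphi(M)+\langle Z,M'\rangle\ge\varphi(M)$. For the second claim, if $W$ has full column rank then $Z=0$. Otherwise choose a unit vector $v$ with $W^\top v=0$. Taking $V=vu^\top$ in (2) gives $u^\top Zu\ge0$ for all $u$. ∎

For $d$ a power of $4$, there are $d/2+1$ orthonormal bases of $\mathbb R^d$, including the standard basis, such that vectors from different bases have inner product $\pm d^{-1/2}$ (Calderbank et al., 1997). They come from the Kerdock code and can be listed in time polynomial in $d$. Scaling the non-standard bases by $\sqrt d$ gives a set $\mathcal K\subset\{\pm1\}^d$ of $d^2/2$ vectors.

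**Lemma 2.2.** *For every symmetric $H$,*
$$\frac2{d^2}\sum_{z\in\mathcal K}(z^\top Hz)^2=(\operatorname{tr}H)^2+2\|H\|^2-2\sum_{j=0}^{d-1}H_{jj}^2 .$$

*Proof.* Let $v$ range over all $N=d(d+2)/2$ basis vectors. Let $\Gamma=\mathbb E\,w^{\otimes4}$ for a standard Gaussian vector $w$. We have $\sum_{v'}\langle v,v'\rangle^4=3/2$, $\langle v^{\otimes4},\Gamma\rangle=3$ and $\|\Gamma\|^2=3d(d+2)$. Hence
$$\Big\|2\sum_v v^{\otimes4}-\Gamma\Big\|^2=6N-12N+6N=0.$$
Therefore $2\sum_v(v^\top Hv)^2=\mathbb E(w^\top Hw)^2=(\operatorname{tr}H)^2+2\|H\|^2$. Subtract the terms of the standard basis. ∎

We also use a standard fact about gradient flow.

**Fact 2.3.** *From almost every starting point, the gradient flow of a coercive polynomial converges to a second-order critical point.*

Convergence is due to Łojasiewicz (1984). Avoidance of strict saddles follows by applying Theorem 2 of Lee et al. (2019) to the time-one map of the flow.

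## 3 Any Set of Widths Can Be Bad

**Theorem 3.1.** *There is an absolute constant $c_1$ with the following property. For every $S\subseteq\{1,\dots,d-1\}$ there is a data set of $n$ points in $\mathbb R^d$, labeled by a single neuron, such that for all $\lambda\in[0,\lambda_0]$ and all symmetric $C$ with $\|C\|\le\lambda d^{-c_1}$:*

1. *at every width, the global minimum of (1) is attained with one nonzero hidden node;*
2. *every width $k\in S$ has a spurious local minimum;*
3. *every width $k\notin S$ is benign.*

One data set works for all $\lambda\le\lambda_0=4-O(1/d)$, and the zero network is optimal once $\lambda\ge4$. So the pattern persists over almost the whole useful range of weight decay. The inputs are nearly isotropic and satisfy $\|\sum_i(x_ix_i^\top)^2\|_2\le nd$, which is the fourth-moment condition that Du and Lee use for Gaussian inputs. For $\lambda>0$, the pattern persists on an open set of inputs and labels (Theorem 5.1).

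The spurious minima are also essentially as bad as possible. Let $f,y\in\mathbb R^n$ be the predictions and labels, and set $\operatorname{err}(W)=\|f-y\|^2/\|y\|^2$. When $\lambda=0$ and $C=0$, our spurious minima have error $(2-o(1))/(k+2)$.

No second-order critical point on data labeled by a single neuron can have error above $2/(k+2)$, by an argument in the style of McRae (2025). Indeed, the direction $V=W$ gives $\langle f-y,f\rangle=0$. Summing (2) over $V=vw^{*\top}$, with $v$ in an orthonormal basis of $\mathbb R^k$, gives $k\langle f-y,y\rangle+2\langle f,y\rangle\ge0$. Together these yield $(k+2)\|f-y\|^2\le2\|y\|^2$.

The next theorem transfers the pattern from the landscape to training.

**Theorem 3.2.** *Let $S\subseteq\{1,\dots,d-1\}$ and $p\in(0,1)$. There are a data set of $n$ points in $\mathbb R^d$, labeled by a single neuron, and a number $\lambda_1>0$ with the following property. For $\lambda\in[0,\lambda_1]$, run gradient flow on $L_0$ from i.i.d. standard Gaussian weights, and let $W_\infty$ be its limit.*

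1. *If $k\in S$, then $\operatorname{err}(W_\infty)\ge1/(k+2)$ with probability at least $1-p$.*
2. *If $k\notin S$, then almost surely $\operatorname{err}(W_\infty)\le p$, and $\operatorname{err}(W_\infty)=0$ when $\lambda=0$.*

Unlike those of Theorem 3.1, these inputs have coordinates of very different scales.

## 4 Smaller Widths Are Hard to Certify

**Theorem 4.1.** *Fix $\gamma\in(0,1/2)$ and $\lambda\in[0,4)$. Given a rational data set of $n$ points labeled by a single neuron, it is NP-hard to distinguish the following cases.*

1. *Every width $k\ge1$ is benign.*
2. *Every width with $n^\gamma\le k\le\sqrt{2n}-n^\gamma$ has a spurious local minimum.*

*This remains true under the promise that the same case holds for all symmetric $C$ with $\|C\|\le\lambda d^{-c_1}$.*

Consider any algorithm that reads a data set and returns an integer $k_0$ such that all widths $k\ge k_0$ are benign. For the perturbed objective, Du and Lee's theorem allows the answer $\lceil\sqrt{2n}\rceil$ without reading the data. Unless P = NP, every polynomial-time algorithm must return $k_0>\sqrt{2n}-n^\gamma$ on arbitrarily large data sets for which $k_0=1$ is correct.

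## 5 Proofs

### 5.1 A General Theorem

A *constraint system* assigns to each $i\in\mathcal I$ a set $N_i\subseteq\mathcal I\setminus\{i\}$ and an integer $0\le r_i\le2|N_i|$, with $\sum_i|N_i|\le2d$. A nonempty set $J\subseteq\mathcal I$ is *admissible* if
$$|N_i\cap J|=r_i\quad\text{for every }i\in J.$$

We encode the system by the following vectors $g$ with weights $\omega_g$:

- $g=e_0$, with weight $1$;
- for each $i\in\mathcal I$ and $j\in N_i$, the two vectors $g=e_0+\frac12(e_i\pm e_j)$, each with weight $1$;
- for each $i$ with $N_i\ne\emptyset$, the vector $g=e_0-\frac12s_ie_i$ with weight $2|N_i|/s_i$, where $s_i=\sqrt{1+r_i/|N_i|}$.

Each $g$ has $g_0=1$ and $\|g_{\mathcal I}\|\le1$.

Let $t=d^{-c_0}$, where $c_0$ is a large absolute integer. The inputs of our data set are
$$z\ \ (z\in\mathcal K),\qquad \sqrt d\,(1-t^3)\,e_j\ \ (j\in\mathcal I),\qquad \sqrt d\;t\,\omega_g^{1/4}g\ \ (\text{all }g).$$
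There are at most $d^2/2+6d$ of them, and we add zero vectors to reach exactly $n$. Each input $x$ has label $\langle e_0,x\rangle^2$.

Since $\sum_{z\in\mathcal K}zz^\top=\frac{d^2}2I$, we have $\frac{d^2}2I\preceq\sum_ix_ix_i^\top\preceq nI$ and $\sum_iy_ix_ix_i^\top\preceq nI$. Also $\|x_i\|^2\le d$. These bounds give the remarks on isotropy, fourth moments and $\lambda\ge4$ in Section 3.

**Theorem 5.1.** *For this data set, let $\lambda\in[0,\lambda_0]$ and $\|C\|\le\lambda t^6$. Then the global minimum of (1) is attained with one hidden node. Width $k$ has a spurious local minimum if some admissible set has size $k$, and is benign otherwise.*

*The same holds if each input is moved by at most $t^6$ before it is labeled, and each label is then changed by at most $\lambda t^6$.*

### 5.2 Proof of Theorem 3.1 and Theorem 4.1

Both theorems follow from Theorem 5.1, with $c_1=6c_0$.

*Proof of Theorem 3.1.* Put $i-1$ in $N_i$ whenever $i>1$. Put $i+1$ in $N_i$ whenever $i\notin S$ and $i<d-1$. Set $r_i=|N_i|$, except that $r_{d-1}=2$ if $d-1\notin S$. In that case $d-1$ belongs to no admissible set.

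An admissible set contains the predecessor of each of its elements $i>1$, and its largest element must lie in $S$. The admissible sets are therefore exactly the sets $\{1,\dots,k\}$ with $k\in S$. ∎

*Proof of Theorem 4.1.* We reduce from Exact Cover (Karp, 1972), which asks whether a given family of sets has a subfamily that partitions the ground set. We may assume that each element lies in some set. Let $\ell$ be one plus the total number of sets and elements. Let $d$ be the smallest power of $4$ with $d\ge(\ell+6)^{\lceil1/\gamma\rceil}$ and $\lambda_0\ge\lambda$.

Divide $\mathcal I$ into one *hub*, one index for each element, one index for each set, and *spare* indices. Define the constraints as follows.

- For the hub, $N_i$ consists of all elements, and $r_i=|N_i|$.
- For an element, $N_i$ consists of the sets containing it, and $r_i=1$.
- For a set or a spare index, $N_i$ consists of the hub, and $r_i=1$.

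Then $\sum_i|N_i|\le\ell^2+d\le2d$.

Every admissible $J$ contains the hub, because an element forces a set, and a set or spare index forces the hub. So $J$ contains all elements, and the sets in $J$ form an exact cover. If there is no exact cover, every width is therefore benign.

Conversely, suppose there is an exact cover. Together with the hub, all elements and any collection of spare indices, it forms an admissible set. All sizes in $[\ell,d-\ell]$ then occur. This interval contains $[n^\gamma,\sqrt{2n}-n^\gamma]$, since $n^\gamma\ge\ell+6$ and $\sqrt{2n}<d+6$.

Finally, round the inputs to rational vectors within distance $t^6$ before labeling them. The reduction runs in polynomial time. ∎

### 5.3 Proof of Theorem 5.1

We write $X=O^*(Y)$ if $\|X\|\le d^{c'}Y$ for an absolute constant $c'$ that does not depend on $c_0$. Only finitely many such constants occur, and we choose $c_0$ last. Each term $O^*(t^s)$ with $s>0$ below can thus be made smaller than any fixed power of $1/d$.

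**Normalizing the loss.** Put $M^*=e_0e_0^\top$ and
$$Q(M)=(\operatorname{tr}M-1)^2+2\|M\|^2-2M_{00}^2.$$
Set $\varepsilon=2-2(1-t^3)^4\in[t^3,8t^3]$, $\eta=2t^4$ and $\mu=n\lambda/(2d^2)\le1-1/d$. For the unmoved data, Lemma 2.2 with $H=M-M^*$ gives
$$\frac{2n}{d^2}L_0=Q(M)-\varepsilon\sum_{j\in\mathcal I}M_{jj}^2+\eta\sum_g\omega_g(g^\top Mg-1)^2+2\mu\operatorname{tr}M.$$

Let $\rho=1/(1-\mu)\in[1,d]$, and note that $\rho-1\ge\mu\ge\lambda/4$. Up to a constant, $(\operatorname{tr}M-1)^2+2\mu\operatorname{tr}M$ equals $(\operatorname{tr}M-1/\rho)^2$. Replace $W$ by $W/\sqrt\rho$ and multiply the objective by $\rho^2$. It then suffices to study $F(W)=\varphi(W^\top W)$, where
$$\varphi(M)=Q(M)-\varepsilon\sum_{j\in\mathcal I}M_{jj}^2+\eta\,\psi(M)+\xi(M),\qquad \psi(M)=\sum_g\omega_g(g^\top Mg-\rho)^2. \tag{3}$$

Here $\xi$ collects the perturbations. Moving the inputs adds a quadratic form in $M-\rho M^*$ with coefficients $O^*(t^6)$. The label changes and $C$ add a linear term with coefficients $O^*(\lambda t^6)$. So $\xi$ is a quadratic polynomial with coefficients $O^*(t^6)$, and
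$$\nabla\xi(M^*)=O^*\big((\rho-1)t^6\big). \tag{4}$$
Condition (4) is used only in the second part of Lemma 5.4.

The quadratic part of $Q$ is $(\operatorname{tr}H)^2+4\|H_{\mathcal I0}\|^2+2\|H_{\mathcal I\mathcal I}\|^2$. It is at least $\|H\|^2/(d+1)$, because $H_{00}^2\le2(\operatorname{tr}H)^2+2d\|H_{\mathcal I\mathcal I}\|^2$. Hence the quadratic part of $\varphi$ satisfies
$$q(H)\ge\|H\|^2/(2d). \tag{5}$$

The terms of (3) act at different scales. At width $k<d$, the term $Q$ has critical points $M=P/(k+2)$, where $P$ is any rank-$k$ projection with $Pe_0=0$. Their curvature in column $0$ of $W$ is exactly zero. The $\varepsilon$ term selects the coordinate projections $P_J$ and creates a shallow well around each. The $\eta$ term is too small to change this selection. However, $\eta\gg\varepsilon^{3/2}$, so it destroys the well unless its force on column $0$ vanishes. We first compute that force.

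**Lemma 5.2.** *Let $J\subseteq\mathcal I$ and $\alpha\in\mathbb R$. Then $\nabla\psi(\alpha P_J)_{ij}=0$ for distinct $i,j\in\mathcal I$, and*
$$\nabla\psi(\alpha P_J)_{i0}=\frac\alpha2\big(|N_i\cap J|-r_i\big)\qquad\text{for }i\in J.$$

*Proof.* We have $\nabla\psi(M)=2\sum_g\omega_g(g^\top Mg-\rho)gg^\top$. For diagonal $M$, the two vectors $e_0+\frac12(e_i\pm e_j)$ have equal residuals. Their contributions to the entries $(i,j)$ and $(j,0)$ therefore cancel. This proves the first claim.

For $i\in J$ with $N_i\neq\emptyset$, the remaining contributions to entry $(i,0)$ are
$$2\sum_{j\in N_i}\Big(\frac\alpha4(1+\mathbf 1_{j\in J})-\rho\Big)-2|N_i|\Big(\frac\alpha4s_i^2-\rho\Big)=\frac\alpha2\big(|N_i\cap J|-r_i\big).$$
If $N_i=\emptyset$, both sides of the claimed formula are zero. ∎

**Lemma 5.3.** *Let $k<d$ and $a=1/(k+2)$. Every second-order critical point of $F$ satisfies one of the following:*

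- *(a) $M=M^*+O^*(t^2)$;*
- *(b) $M=aP_J+O^*(t^{1/2})$ for an admissible set $J$ of size $k$.*

*Proof.* Since $0=\langle Z,M\rangle=\langle\nabla\varphi(0),M\rangle+2q(M)$, inequality (5) shows that $M$ and $W$ are $O^*(1)$. Write $W=[\,b\mid U\,]$, where $b$ is column $0$, and set
$$m=\|b\|^2,\quad c=U^\top b,\quad A=U^\top U,\quad G=UU^\top,\quad \sigma=1-\operatorname{tr}M.$$
We have $\nabla Q(M)=-2\sigma I+4M-4mM^*$. Splitting $WZ=0$ into column $0$ and the other columns gives
$$2(2G-\sigma I)b=-\eta\,W\nabla\psi(M)e_0+O^*(t^6), \tag{6}$$
$$(2G+2bb^\top-\sigma I)U=O^*(t^3). \tag{7}$$

*Case 1: $m\ge1/(16d)$.* Multiply (7) by $b^\top$ and use (6). This gives $mc=O^*(t^3)$, so $c=O^*(t^3)$. Multiplying (6) by $b^\top$ gives $2\|c\|^2-\sigma m=O^*(t^4)$, so $\sigma=O^*(t^4)$. Now (7) yields $\|U\|_2^3=\|GU\|_2=O^*(t^3)$. Hence $A=O^*(t^2)$ and $m=1-\sigma-\operatorname{tr}A=1+O^*(t^2)$. This is (a).

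*Case 2: $m<1/(16d)$.* We prove (b) in four steps.

*Step 1: column $0$ is small.* Taking $V=ve_0^\top$ in (2), for all unit vectors $v$, gives
$$2G+2bb^\top\succeq\big(\sigma-O^*(t^3)\big)I. \tag{8}$$
Taking traces, $\operatorname{tr}M\ge k/(k+2)-O^*(t^3)\ge1/4$. Thus $\operatorname{tr}A\ge1/8$ and $\|A\|_2\ge1/(8d)$.

Along any smooth curve through $W$, the first derivative of $F$ vanishes and the second is nonnegative. Let $u$ be a top unit eigenvector of $A$. Multiply $W$ on the right by the rotation through angle $\theta$ in the plane of $e_0$ and $u$. This preserves $\operatorname{tr}M$ and $\|M\|$, while $M_{00}$ becomes
$$m(\theta)=\|b\cos\theta+Uu\sin\theta\|^2,\qquad m''(0)=2(\|A\|_2-m)\ge\frac1{8d}.$$
The second derivative of $F$ is $-4m'(0)^2-4m\,m''(0)+O^*(t^3)$. It is nonnegative, so $m=O^*(t^3)$. Hence $b$ and $c$ are $O^*(t^{3/2})$.

*Step 2: $G$ is close to $aI$.* Equation (7) now reads $(2G-\sigma I)U=O^*(t^3)$. Testing with the top singular vectors of $U$, and using $\|U\|_2^2\ge1/(8d)$, gives $2\|G\|_2=\sigma+O^*(t^3)$. Together with (8), this shows $2G=\sigma I+O^*(t^3)$. Since $\operatorname{tr}G=1-\sigma-m$, we obtain
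$$\sigma=2a+O^*(t^3),\qquad G=aI+O^*(t^3). \tag{9}$$

*Step 3: $A$ is nearly diagonal.* For distinct $i,j\in\mathcal I$, put $\delta=(A_{ii}-A_{jj})/2$ and $\beta=A_{ij}$. A rotation in the plane of $e_i$ and $e_j$ preserves $Q$. Along it,
$$F=\text{const}-2\varepsilon(\delta\cos2\theta+\beta\sin2\theta)^2+\eta\psi+\xi.$$
The two derivative conditions give $\delta\beta=O^*(t)$ and $\beta^2\le\delta^2+O^*(t)$. The first implies $\min(\beta^2,\delta^2)=O^*(t)$, and then the second implies $\beta^2=O^*(t)$.

By (9), $A^2=U^\top GU=aA+O^*(t^3)$. Its diagonal entries give $A_{jj}(a-A_{jj})=O^*(t)$. So each $A_{jj}$ is within $O^*(t)$ of $0$ or $a$. Let $J$ be the set of indices of the second kind. Since $\operatorname{tr}A=ka+O^*(t^3)$, we have $|J|=k$ and $M=aP_J+O^*(t^{1/2})$.

*Step 4: $J$ is admissible.* By Step 1 and (9), the left side of (6) is $O^*(t^{9/2})$. Divide by $\eta=2t^4$ and multiply by $W^\top$ to get $M\nabla\psi(M)e_0=O^*(t^{1/2})$. By Step 3, the same bound holds with $aP_J$ in place of $M$. Lemma 5.2 then gives
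$$|N_i\cap J|-r_i=O^*(t^{1/2})\qquad(i\in J).$$
The left side is an integer, so it is zero. ∎

**Lemma 5.4.** *Let $B=\nabla\varphi(M^*)$. A critical point of type (a) satisfies $M-M^*=O^*(\|B\|)$. If (4) holds, then $M$ minimizes $\varphi$ over the positive semidefinite cone.*

*Proof.* Keep the notation above and put $\Delta=M-M^*$. Since $B=O^*(t^4)$, we have $Z=B+\nabla q(\Delta)=O^*(t^2)$. The matrix $Z$ annihilates $Me_0=(m,c)$, so
$$Z_{00}=c^\top Z_{\mathcal I\mathcal I}\,c/m^2=O^*(t^2\|\Delta\|^2).$$
Also $\langle B,\Delta\rangle+2q(\Delta)=\langle Z,\Delta\rangle=-Z_{00}$. By (5), $\Delta=O^*(\|B\|)$.

Now assume (4) and put $\nu=\eta(\rho-1)$. Then
$$B=-2\nu\sum_g\omega_g\,gg^\top+O^*(\nu t^2).$$
Hence $\Delta=O^*(\nu)$ and $Z_{00}=O^*(\nu t^2)$. The formula for $\nabla Q$ gives
$$Z_{\mathcal I\mathcal I}-Z_{00}I=4A+2\nu\sum_g\omega_g\big(I-g_{\mathcal I}g_{\mathcal I}^\top\big)+O^*(\nu t^2).$$
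The matrix $A$ and every summand are positive semidefinite, and $g=e_0$ contributes $2\nu I$. Thus $Z_{\mathcal I\mathcal I}\succeq\nu I\succeq0$.

Every vector is the sum of a multiple of the null vector $(m,c)$ and a vector supported on $\mathcal I$. So $Z\succeq0$, and Lemma 2.1 applies. ∎

It remains to produce the spurious minima. For an admissible set $J$ of size $k$, put $\alpha=1/(k+2-\varepsilon)$ and $M_J=\alpha P_J$. Let $W_J$ consist of the columns of $W$ in $J$, and let $W_{J^c}$ consist of all other columns, including column $0$. Define
$$D=WW^\top-\alpha I_k,\qquad \zeta=\|W_{J^c}\|^2,\qquad \Omega_J=\big\{W:\|D\|^2+\varepsilon\zeta<t^{13/2}\big\}.$$
This set is bounded and open, and it contains every $W$ with $W^\top W=M_J$.

**Lemma 5.5.** *Put $h=\alpha t^{13/2}$.*

1. *On $\Omega_J$ we have $F=2/(k+2)+O^*(t^3)$.*
2. *On the boundary of $\Omega_J$ we have $F\ge\varphi(M_J)+h$.*
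3. *Every minimizer of $F$ subject to $W_{J^c}=0$ lies in $\Omega_J$.*

*Proof.* Put $H=M-M_J$. We have
$$\operatorname{tr}M=k\alpha+\operatorname{tr}D,\qquad \|M\|^2=k\alpha^2+2\alpha\operatorname{tr}D+\|D\|^2,\qquad \sum_{j\in J}H_{jj}=\operatorname{tr}D-\zeta.$$
Substitute these in (3). The terms linear in $\operatorname{tr}D$ cancel because $(k+2)\alpha-1=\varepsilon\alpha$. This leaves the exact identity
$$\begin{aligned}F(W)-\varphi(M_J)={}&(\operatorname{tr}D)^2+2\|D\|^2+2\varepsilon\alpha\zeta-2M_{00}^2-\varepsilon\sum_{j\in\mathcal I}H_{jj}^2\\&+\eta\big(\psi(M)-\psi(M_J)\big)+\xi(M)-\xi(M_J).\end{aligned} \tag{10}$$

On the closure of $\Omega_J$ we have $\|D\|\le t^{13/4}$ and $M_{00}\le\zeta\le t^{7/2}$. Since $W_J$ is square,
$$\|H_{JJ}\|=\|W_JW_J^\top-\alpha I\|\le\|D\|+\zeta.$$
Also $\|H_{J^cJ^c}\|\le\zeta$ and $H_{JJ^c}=O^*(\sqrt\zeta)$.

By Lemma 5.2 and admissibility, the $(J,J^c)$ block of $\nabla\psi(M_J)$ vanishes. Therefore $\psi(M)-\psi(M_J)=O^*(\|D\|+\zeta)$. Moreover $\xi(M)-\xi(M_J)=O^*(t^6\|H\|)$. Everything in (10) after the first three terms is thus $O^*(t^7)$.

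Since $\varphi(M_J)=2/(k+2)+O^*(t^3)$, part 1 follows. We also get
$$F(W)-\varphi(M_J)\ge2\alpha\big(\|D\|^2+\varepsilon\zeta\big)-O^*(t^7),$$
which gives part 2.

For any $W$ with $W_{J^c}=0$, we have $\zeta=M_{00}=0$ and $\|H\|=\|D\|$. Then (10) is at least $\|D\|^2-O^*(t^4\|D\|)$. At a constrained minimizer, (10) is at most zero, so $D=O^*(t^4)$. This proves part 3. ∎

*Proof of Theorem 5.1.* By (5), $F$ is coercive. A global minimizer at width $1$ has value at most $\varphi(M^*)=O^*(t^4)$, whereas points of type (b) have value $2a+O^*(t^{1/2})$. So this minimizer has type (a). By Lemma 5.4 it minimizes $\varphi$ over the whole cone. One hidden node therefore attains the global minimum at every width.

Widths $k\ge d$ are benign by Lemma 2.1. If $k<d$ and no admissible set has size $k$, then width $k$ is benign by Lemmas 5.3 and 5.4.

Finally, let $J$ be admissible of size $k$. By Lemma 5.5, the minimum of $F$ over the closure of $\Omega_J$ is attained inside $\Omega_J$. This point is a local minimum with value $2/(k+2)+O^*(t^3)>\varphi(M^*)$, so it is spurious. ∎

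### 5.4 Proof of Theorem 3.2

Take the data set of Theorem 3.1. Keep its labels and replace each input $x$ by $\Theta x$, where $\Theta=\operatorname{diag}(\theta_0,\dots,\theta_{d-1})$. For positive $\theta_j$, the labels come from the neuron $e_0/\theta_0$. Let $F$ be given by (3) with $\rho=1$ and $\xi=0$. The new objective satisfies
$$\frac{2n}{d^2}L_0(W)=F(W\Theta)+\frac{n\lambda}{d^2}\|W\|^2. \tag{11}$$
Also $\operatorname{err}(W)=F(W\Theta)/F(0)$, and $F(0)=1+O^*(t^4)$.

**Choosing the scales.** Fix $k\in S$, put $J=\{1,\dots,k\}$, and suppose that $\theta_1,\dots,\theta_k>0$ have been chosen. Consider the open set
$$T_J=\{V\in\Omega_J:F(V)<\varphi(M_J)+h/3\}.$$

First set $\lambda$ and all other $\theta_j$ to zero. Then only the square block $W_J$ moves, and it follows the gradient flow of a coercive polynomial. By Fact 2.3 and Lemma 2.1, $W\Theta$ converges almost surely to a minimizer of $F$ among matrices with columns supported on $J$. By Lemma 5.5, this limit lies in $T_J$. So there is a finite time $\tau_k$ at which $W\Theta\in T_J$ with probability greater than $1-p$.

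The flow up to time $\tau_k$ depends continuously on $(\Theta,\lambda)$, and $T_J$ is open. By Fatou's lemma, there is $\kappa_k>0$ such that the same probability bound holds whenever
$$\lambda,\ \theta_0,\ \theta_{k+1},\dots,\theta_{d-1}\in[0,\kappa_k].$$
The number $\kappa_k$ depends on the scales only through $\theta_1,\dots,\theta_k$.

We can therefore choose positive $\theta_1,\theta_2,\dots,\theta_{d-1}$ in order, with $\theta_j\le\kappa_k$ for all $k\in S$ below $j$. Then choose positive $\theta_0$ and $\lambda_1$ below every $\kappa_k$.

**Widths in $S$.** Decrease $\lambda_1$ so that, for each $k\in S$, the last term of (11) is at most $h/3$ whenever $W\Theta\in\Omega_J$. If $W\Theta\in T_J$ at time $\tau_k$, then (11) is below $\varphi(M_J)+2h/3$ from that time on. By Lemma 5.5, $W\Theta$ never reaches the boundary of $\Omega_J$. Hence
$$\operatorname{err}(W_\infty)=\frac2{k+2}+O^*(t^3)\ge\frac1{k+2}.$$

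**Widths outside $S$.** In the variable $V=W\Theta$, objective (11) has the form (3) with $\rho=1$ and $\xi(M)=\langle B,M\rangle$, where $B=(n\lambda/d^2)\Theta^{-2}$. Its gradient at $M^*$ is $B$. Decrease $\lambda_1$ so that $\|B\|\le t^6$. By Fact 2.3, the limit is almost surely second-order critical.

If $k<d$, then Lemma 5.3 and the first part of Lemma 5.4 give $V^\top V-M^*=O^*(\|B\|)$. If $k\ge d$, Lemma 2.1 gives $\varphi(V^\top V)\le\varphi(M^*)$, and (5) gives the same bound. In both cases $\operatorname{err}(W_\infty)=O^*(\|B\|^2)$. This is zero when $\lambda=0$, and it is at most $p$ once $\lambda_1$ is small enough. ∎

## 6 Conclusion and Future Works

Below Du and Lee's bound, the landscape of a quadratic network can switch between benign and non-benign in any prescribed way as nodes are added, and deciding whether any bad width exists is NP-hard. Both statements hold for noiseless labels from one neuron.

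The range $\sqrt{2n}-7$ relies on Kerdock bases and so holds along a sparse sequence of sample sizes. For other $n$, padding with zero inputs gives every pattern up to $\sqrt{2n}/4-O(1)$, with $\lambda$ and $C$ rescaled. We do not know whether $(1-o(1))\sqrt{2n}$ is possible for all $n$. It is also open whether the failure of gradient flow in Theorem 3.2 can occur with nearly isotropic inputs.
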